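# What Survives the Sum: A Statistical Query Characterization of Macroscopic Learning from Noisy I.I.D. Units

Claude

*Autonomous unpublished manuscript*

## Abstract

In macroscopic learning one observes the features of $N$ units but only the sum of their labels. We determine what such data offer to statistical query algorithms, for all model classes and tasks at once. We assume i.i.d. units with a known feature distribution, noisy labels with bounded moments, and a tolerance $\tau$ at least inverse polynomial in $N$. We prove that arbitrary queries about a whole population are equivalent, up to a constant factor in $\tau$, to queries $\mathbb E[g(x)y^j]$ about a single unit, answered with accuracy $\tau N^{(j-1)/2}$ for suitably normalized $g$. One population query costs $O(\tau^{-4})$ single-unit queries, regardless of $N$ and of the dimension. When the label laws are mixtures of a given finite list of laws, gradient descent with random search carries out this reduction in polynomial time. For $N\gtrsim\tau^{-2}$, it follows that values of the squared macro loss are as powerful as all statistical queries together. As an application, we show that aggregation creates a statistical query barrier for one-hidden-layer ReLU networks that is absent with individual labels.

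## 1 Introduction

An insurer may know the profile of every patient in a group but see only the group's total claim. An advertiser may record every click but receive only a count of purchases. Yang, Kiyavash, Song and He [1] call learning at this aggregated level *macro-learning*. They fit a micro-model by comparing its aggregated predictions with the macro label, which is a conditional stochastic optimization (CSO) problem, and they train it by gradient descent with random search (GDRS).

**Is aggregate-and-fit all one can do?** CSO is one of many ways to use such data. A learner could instead maximize a likelihood, transform the macro label, or train a network that lets all $N$ feature vectors interact. With individual real-valued labels, such choices matter greatly: transforming the label can overcome lower bounds that hold for correlations and the squared loss [2, 3]. We ask how much of this power survives summation.

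**Why statistical queries?** In Kearns's statistical query (SQ) model [4], an algorithm obtains the mean of any bounded statistic up to a tolerance $\tau$, and $\tau^{-2}$ plays the role of the sample size. We let the statistic depend arbitrarily on an entire population. This covers noise-tolerant gradient and search methods with any architecture and any clipped loss or gradient.

**The lack of a computational characterization.** The closest results fall into three groups.

- **Learning from label proportions.** For random groups, Busa-Fekete et al. [5] and Applebaum et al. [6] construct loss estimators whose variance does not grow with $N$. These show that correlations with the label survive aggregation, but do not say what else does. The hardness results of [7, 8] concern proper learning, with a single group or with adversarial groups.
- **Queries on several examples.** Blum, Kalai and Wasserman [9] and Feldman and Ghazi [10] reduce queries on $N$ fully labeled examples to ordinary ones. Applied to our data with binary labels, the simulation in [10] uses exponentially many queries in $N$ and shrinks the tolerance to $\tau/(6N)$.
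- **Powers of the label.** Defilippis et al. [11] identify an exponent that governs how computational thresholds deteriorate under heavy noise, in Gaussian single-index models and committee machines. Their analysis is specific to those models.

**Our Contributions.** For i.i.d. units with a known feature distribution and noisy labels of bounded moments, we characterize the SQ power of macro data up to constant factors, at every inverse polynomial tolerance (Theorem 1). Macro data give access to the $j$-th power of the micro label at a price of $N^{j-1}$ in $\tau^{-2}$, and to nothing else. The equivalence holds query by query, so it transfers both algorithms and lower bounds, with no assumption on the model class. For mixtures of known label laws, a variant of GDRS implements it in polynomial time (Theorem 2). When $N\gtrsim\tau^{-2}$, which corresponds to having more units per population than macro labels, the squared CSO objective is equivalent to the full SQ oracle (Corollary 3). We use this to turn a correlational lower bound for ReLU networks into a lower bound for all SQ macro-learners (Corollary 4).

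## 2 Macro-Learning with Statistical Queries

### 2.1 Problem Setting

A *micro law* $D$ is the distribution of a pair $(x,y)$. The feature $x$ has a known distribution $\mu$ on a standard Borel space. The label lies in $\mathbb G$, where $\mathbb G=\mathbb R$ or $\mathbb G=\mathbb Z$, and its conditional law is unknown. A *macro sample* is
$$(x_1,\dots,x_N,\bar y),\qquad \bar y=y_1+\dots+y_N,$$
where the pairs $(x_i,y_i)$ are i.i.d. from $D$. For a function $\Phi$ of a macro sample, $\mathbb E_D\Phi$ denotes its mean. We write $\|\cdot\|$ for $L^2$ norms and $\langle g,\delta\rangle=\mathbb E_\mu[g\delta]$.

**Example 1** (Claims). *The label is $y=h^*(x)+\sigma Z$, where $Z$ is standard Gaussian and independent of $x$.*

**Example 2** (Infections). *The label is binary, and $\bar y$ is the exact number of positive units.*

### 2.2 The Two Oracles

The oracle $\mathrm{MACRO}(\tau)$ takes any measurable $\Phi(x_1,\dots,x_N,\bar y)\in[-1,1]$ and returns $\mathbb E_D\Phi$ with error at most $\tau$.

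Fix an integer $J\ge2$. The oracle $\mathrm{MOM}(\tau)$ takes a bounded function $g(x)$ and a power $j\in\{1,\dots,J\}$. It returns
$$\mathbb E_D[g(x)y^j]\ \pm\ \tau N^{(j-1)/2}\|g\|_*,\qquad\text{where}\quad \|g\|_*^2=\operatorname{Var}_\mu(g)+\frac{\|g\|_\infty^2}{N}.\tag{1}$$
Both oracles may choose their errors adversarially.

## 3 Provably Tight Simulation for Macro-Learning

The difficulty is to answer a query on $N$ units from information about one. Replacing the units one at a time adds up $N$ errors, and it requires tests that depend on the unknown labels of the other units. We show that a single distribution of tests, built from the query and an estimate of the mean label, avoids both problems.

### 3.1 Gradient Descent with Random Restrictions

Given $\Phi$ and an estimate $a$ of $\mathbb Ey$, define a random function $g$ as follows.

1. Draw a standard Cauchy variable $\zeta$. Let $y^\circ$ be the point of $\mathbb G$ nearest to $Na+\sqrt N\zeta$.
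2. Draw $i$ uniformly from $\{1,\dots,N\}$, and draw $x_1,\dots,x_{i-1}$ from $\mu$.
3. For $l=1,\dots,N$, draw $x_i^l,\dots,x_N^l$ from $\mu$. Let $\Phi_l$ be $\Phi(\cdot,y^\circ)$ with its $N$ arguments permuted uniformly at random.

All draws are independent. Let $Q$ be the law of
$$g(x)=\frac1{\sqrt N}\sum_{l=1}^N\Big[\Phi_l(x_{<i},x,x^l_{>i})-\Phi_l(x_{<i},x_i^l,x^l_{>i})\Big].\tag{2}$$

We will show that an admissible micro law that passes the moment tests for constants and for $g\sim Q$ also predicts the mean of $\Phi$. Algorithm 1 finds such a law when the label given $x$ follows a mixture $\sum_{u=1}^G\pi^*_u(x)\nu_u$ of known laws $\nu_u$. Write $D_\pi$ for the micro law with weights $\pi(x)$, and $v_j=(\int y^j\,d\nu_u)_{u\le G}$.

---

**Algorithm 1** GDRS for answering a macro query

1. **Input:** $\Phi$, the oracle $\mathrm{MOM}(\eta)$, a search size $m$, a step size $\gamma$.
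2. Let $a$ be the answer to the query $(1,1)$. Let $\pi(x)$ be uniform for all $x$.
3. Take as candidates the constant $\sqrt N$ and $m$ fresh draws from $Q$.
4. For each candidate $g$ and each $j\le J$, compute
$$S(g,j)=\frac{\mathrm{answer}(g,j)-\mathbb E_{D_\pi}[gy^j]}{N^{(j-1)/2}\sqrt{\operatorname{Var}g+4}}.$$
5. Choose $(g,j)$ maximizing $|S|$. If $|S|\le4\eta$, **output** $\mathbb E_{D_\pi}\Phi$.
6. Set $\pi(x)\leftarrow\Pi[\pi(x)+\gamma\operatorname{sign}(S)\,g(x)v_j]$, where $\Pi$ projects onto the simplex. Return to line 3.

---

The alternation of random search and projected gradient steps follows [1]. Fitting a model until it passes a family of tests is a standard device [12, 13], and random restrictions of a query appear in [9, 10]. The new ingredient is an inequality, Proposition 6, which loses no factor of $N$.

### 3.2 Equivalence Analysis

Let $\Omega=\mathbb R$ if $\mathbb G=\mathbb R$, and $\Omega=[-\pi,\pi]$ if $\mathbb G=\mathbb Z$.

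**Assumption 1.** *For known constants $B\ge1$ and $0<\sigma\le1$: (i) $\mathbb E|y|^{2J+2}\le B$; (ii) for all $\omega\in\Omega$,*
$$\mathbb E_x\big|\mathbb E[e^{\mathrm i\omega y}\mid x]\big|^2\le(1+\sigma^2\omega^2)^{-1}.$$

Condition (ii) says that the label is noisy. It holds in Example 1 because $e^{-\sigma^2\omega^2}\le(1+\sigma^2\omega^2)^{-1}$. It holds in Example 2 with $\sigma^2=4\pi^{-2}\,\mathbb E\operatorname{Var}(y\mid x)$, whenever this is positive. No noise is added after aggregation. From now on, constants depend only on $(J,B,\sigma)$.

**Theorem 1** (Macro queries are moment queries). *Under Assumption 1, there are constants $c_0,C_0>0$ such that the following holds whenever $C_0N^{-(J-1)/2}\le\tau\le1$.*

*(i) Every query to $\mathrm{MACRO}(\tau)$ can be answered with $O(\tau^{-4})$ queries to $\mathrm{MOM}(c_0\tau)$.*

*(ii) After $O(\log N)$ preliminary queries, every query to $\mathrm{MOM}(\tau)$ can be answered with $6(J+1)$ queries to $\mathrm{MACRO}(c_0\tau)$.*

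Both simulations are deterministic. Theorem 1 counts queries only. The next result also bounds the running time.

**Theorem 2** (Polynomial-time simulation). *Suppose that the label given $x$ follows a mixture of $G$ known laws $\nu_u$, each of which satisfies Assumption 1 when used as the label law for every $x$. Suppose that sampling, evaluating $\Phi$ and calling the oracle have unit cost. For $\tau$ as in Theorem 1, $\eta=c_0\tau$ and suitable $m,\gamma$, a Monte Carlo implementation of Algorithm 1 returns $\mathbb E_D\Phi\pm\tau$ with probability at least $1-\beta$, in time $\mathrm{poly}(N,G,1/\tau,\log(1/\beta))$.*

The proofs are in Appendices B and C. Theorem 2 covers Example 1 with $|h^*|\le1$, by discretizing the range of $h^*$. Appendix A shows that Theorem 1 fails without condition (ii).

**Remark.** In [1], a population also carries a macro feature $\xi$. Suppose that $\xi$ takes finitely many values, with known probabilities at least $p_0$, and that our assumptions hold given each value. A macro query of tolerance $p_0\tau$ then answers a query conditioned on $\xi$ with tolerance $\tau$. Conversely, conditional answers can be averaged. Theorem 1 therefore holds with one moment oracle for each value of $\xi$, and with constants that also depend on $p_0$.

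## 4 Applications

### 4.1 Completeness of the Squared CSO Loss

For a micro-model $h$, the squared aggregate-and-fit objective of [1, Eq. (3)] becomes, after normalization,
$$\mathcal L(h)=\frac1N\,\mathbb E\Big(\sum_{i=1}^Nh(x_i)-\bar y\Big)^2=\operatorname{Var}(h(x)-y)+N\big(\mathbb E[h(x)-y]\big)^2.\tag{3}$$
The oracle $\mathrm{LOSS}(\tau)$ takes any $h$ with $\|h\|_\infty\le3\sqrt N$ and returns $\mathcal L(h)$ with relative error at most $\tau$.

**Corollary 3.** *Under Assumption 1, there are constants $c,C>0$ such that for $C/\sqrt N\le\tau\le1$, the oracle $\mathrm{LOSS}(c\tau)$ simulates $\mathrm{MACRO}(\tau)$, and $\mathrm{MACRO}(c\tau)$ simulates $\mathrm{LOSS}(\tau)$. After $O(\log N)$ preliminary calls, the costs per query are $O(\tau^{-4})$ and $O(1)$, respectively. For binary labels, this holds for all $CN^{-(J-1)/2}\le\tau\le1$.*

In this range, no likelihood, label transformation or interaction between units improves the required tolerance by more than a constant factor. The trial models $h$ may lie outside the class being learned. For real labels the threshold $1/\sqrt N$ is sharp, as Appendix A shows.

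### 4.2 Learning ReLU Networks

Diakonikolas et al. [14] proved a lower bound for one-hidden-layer networks against correlational queries. Under aggregation, their construction defeats all statistical queries.

**Corollary 4.** *Fix an even $k\ge2$ and let $d$ be large in terms of $k$. Let $x\sim\mathcal N(0,I_d)$ and $y=f(x)+Z$, where $f$ is an unknown one-hidden-layer network with $2k$ ReLU units and $\|f\|=1$. There is $c_k>0$ with the following property. If*
$$1\le\tau^{-2}\le c_k\min\{N,d^{k/4}\},$$
*then any algorithm that learns $f$ to $L^2$ error $1/2$ with probability $2/3$ makes at least $e^{\sqrt d/30}$ queries to $\mathrm{MACRO}(\tau)$.*

Each network in the hard family depends on a hidden plane. With individual labels, the matrix $\mathbb E[y^2(xx^\top-I)]$ is the projection onto that plane, so the plane is easy to find for every $k$. With macro labels, exhaustive search over the family succeeds from $O_k(\sqrt d)$ samples, for every $N$. Thus the barrier is computational, and aggregation creates it. Appendix D proves both corollaries and these two facts.

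## Statement of Broader Impact

**Application.** Within the SQ model, Corollary 3 justifies the objective of [1] when populations are large and macro labels are few.

**Theory.** Our lower bounds concern SQ algorithms, not all polynomial-time algorithms. We do not treat a continuum of macro features, interacting units, or vanishing label noise.

**Ethics.** Yang et al. [1] ask whether macro supervision preserves privacy. Under our assumptions, summation suppresses the dependence of higher label moments on the features, but correlations with the label remain accessible for every $N$. Large groups therefore do not conceal the predictable part of a label.

# Appendix

## A The Restrictions Are Needed: Two Examples

**Label noise.** Let $N\ge3$ and let $A,A'$ be disjoint sets of measure $1/N$. Compare the noiseless labels $y=1_A(x)$ and $y=1_{A'}(x)$. The event $\bar y=\sum_i1_A(x_i)$ is certain under the first law. Under the second, it fails when exactly one unit lies in $A$ and none lies in $A'$. This has probability $(1-2/N)^{N-1}\ge1/9$, so a macro query of constant tolerance separates the laws. However, their values of $\mathbb E[gy^j]$ differ by at most $\sqrt{2/N}\,\|g\|_*$. Hence $\mathrm{MOM}(\tau)$ cannot separate them for $\tau\ge\sqrt{2/N}$.

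**The threshold in Corollary 3.** Let $x$ be uniform on $\{-1,1\}$, and compare the two laws $y=\sqrt{2\pm x}\,Z$. They have the same function $\mathcal L$, but $\mathbb E[xy^2]=\pm1$. By Theorem 1(ii) with $J=3$, the oracle $\mathrm{MACRO}(c/\sqrt N)$ separates them for a small constant $c$ and large $N$.

## B Proof of Theorem 1

Since $C_0N^{-(J-1)/2}\le1$, taking $C_0$ large makes $N$ exceed any required constant.

### B.1 A Technical Lemma

Let $F\in L^2(\mu^N)$ be complex-valued and symmetric. Let $d_i=\mathbb E[F\mid x_{\le i}]-\mathbb E[F\mid x_{<i}]$ be its martingale differences. For $\delta\in L^2(\mu)$, define the seminorm
$$[\delta]_F^2=\sum_{i=1}^N\mathbb E_{x_{<i}}\Big|\int d_i(x_{<i},x)\,\delta(x)\,d\mu(x)\Big|^2.$$
Since $\sum_i\|d_i\|^2\le\|F\|^2$, we have $[\delta]_F\le\|F\|\,\|\delta\|$. Write $f^{\otimes N}=\prod_if(x_i)$.

**Lemma 5.** *Let $f,f'\in L^2(\mu)$ be complex-valued, with norms at most $\rho$ and variances at most $V/N$. Put $\delta=f-f'$. Then*
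$$\big|\mathbb E[F\,(f^{\otimes N}-f'^{\otimes N})]\big|\le\rho^{N-2}(\rho+\sqrt V)\Big(N|\mathbb E\delta|\,\|F\|+\sqrt N\,[\delta]_F\Big).$$

**Proof.** For $\lambda\in[0,1]$, the function $f_\lambda=f'+\lambda\delta$ obeys the same norm and variance bounds. Put $W=f_\lambda^{\otimes(N-1)}$ and
$$A(x_1,\dots,x_{N-1})=\int F(x_1,\dots,x_{N-1},x)\,(\delta(x)-\mathbb E\delta)\,d\mu(x).$$
By symmetry,
$$\frac d{d\lambda}\mathbb E[Ff_\lambda^{\otimes N}]=N\,\mathbb E\delta\;\mathbb E[FW]+N\,\mathbb E[AW].\tag{4}$$
The first term has modulus at most $N|\mathbb E\delta|\,\|F\|\rho^{N-1}$.

For the second term, use the orthogonal Hoeffding decomposition [15]. Let $A^{=l}$ be the sum of the components of $A$ that involve exactly $l$ variables. Since $A$ is symmetric, these $\binom{N-1}l$ components have equal norms, and conditioning on $i-1$ variables retains $\binom{i-1}l$ of them. Symmetry of $F$ also gives $\int d_i\delta\,d\mu=\mathbb E[A\mid x_{<i}]$. Therefore
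$$[\delta]_F^2=\sum_{l=0}^{N-1}\frac{\sum_{i=1}^N\binom{i-1}l}{\binom{N-1}l}\|A^{=l}\|^2=N\sum_{l=0}^{N-1}\frac{\|A^{=l}\|^2}{l+1}.\tag{5}$$
For the product $W$ we have $\|W^{=l}\|^2=\binom{N-1}l(\operatorname{Var}f_\lambda)^l|\mathbb Ef_\lambda|^{2(N-1-l)}$. Hence
$$\sum_l(l+1)\|W^{=l}\|^2=\|f_\lambda\|^{2N-2}+(N-1)\operatorname{Var}(f_\lambda)\|f_\lambda\|^{2N-4}\le\rho^{2N-4}(\rho^2+V).\tag{6}$$
By Cauchy–Schwarz, (5) and (6) give $N|\mathbb E[AW]|\le\sqrt N[\delta]_F\,\rho^{N-2}(\rho+\sqrt V)$. Integrating (4) over $\lambda$ proves the lemma. ∎

### B.2 Random Restrictions Control the Query

Put $s=(\bar y-Na)/\sqrt N$. Let $\Phi_s$ be the symmetrization of $\Phi(\cdot,Na+\sqrt Ns)$ in its $N$ feature arguments. By exchangeability, symmetrizing does not change $\mathbb E_D\Phi$.

In (2), condition on $y^\circ$, $i$ and $x_{<i}$, and let $s$ correspond to $y^\circ$. Then $g$ is an average of $N$ independent functions bounded by $2\sqrt N$. Their mean is $\sqrt N\,d_i(x_{<i},\cdot)$, where $d_i$ is the martingale difference of $\Phi_s$. Since $i$ is uniform and $\sum_i\|d_i\|^2\le1$, we obtain
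$$\|g\|_\infty\le2\sqrt N,\qquad\mathbb E_Q\|g\|^2\le1+4,\qquad[\delta]^2_{\Phi_s}\le\mathbb E_Q\big[\langle g,\delta\rangle^2\mid s\big]\tag{7}$$
for real $\delta$. The last bound is Jensen's inequality.

**Proposition 6.** *Let $N\ge2J+12$. Let $D,D'$ satisfy Assumption 1, with both label means within $1/\sqrt N$ of $a$. Put $\delta_j(x)=\mathbb E_D[y^j\mid x]-\mathbb E_{D'}[y^j\mid x]$. Then*
$$|\mathbb E_D\Phi-\mathbb E_{D'}\Phi|\le C\sum_{j=1}^JN^{-(j-1)/2}\Big(\sqrt N|\mathbb E\delta_j|+\sqrt{\mathbb E_Q\langle g,\delta_j\rangle^2}\Big)+CN^{-(J-1)/2}.$$

**Proof.** *Step 1: characteristic functions.* Put $z=y-a$. For $t\in T=\sqrt N\,\Omega$, let
$$f_t(x)=\mathbb E_D[e^{\mathrm itz/\sqrt N}\mid x],\qquad\dot f_t=\partial_tf_t,\qquad\rho_t=(1+\sigma^2t^2/N)^{-1/2},\qquad b_t=1+|t|.$$
Assumption 1 and $|\mathbb Ez|\le N^{-1/2}$ give
$$\|f_t\|\le\rho_t,\qquad\|f_t-1\|\le\frac{C|t|}{\sqrt N},\qquad\|\dot f_t\|\le\frac C{\sqrt N},\qquad|\mathbb E\dot f_t|\le\frac{Cb_t}N.$$
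In particular, $|\mathbb E[\dot f_t\overline{f_t}]|\le|\mathbb E\dot f_t|+\|\dot f_t\|\|f_t-1\|\le Cb_t/N$. For complex $\epsilon$ put $f_{t,\epsilon}=f_t+\epsilon\dot f_t$. Since $b_t^{-2}\le\rho_t^2$, on the circle $|\epsilon|=b_t^{-3}$ we have
$$\|f_{t,\epsilon}\|^2\le\rho_t^2(1+C/N),\qquad\operatorname{Var}f_{t,\epsilon}\le Cb_t^2/N.\tag{8}$$
Define $f'_t$ and $f'_{t,\epsilon}$ from $D'$ in the same way. They obey the same bounds.

The weight $w(t)=b_t^{J+5}\rho_t^{N-2}$ satisfies
$$\int_Tw(t)^2\,dt\le C.\tag{9}$$
Indeed, $(1+u/N)^N$ increases with $N$ for $u\ge0$. With $n=2J+12$, this gives $\rho_t^{2N-4}\le\rho_t^N\le(1+\sigma^2t^2/n)^{-n/2}$.

*Step 2: Fourier representation.* Let $ds$ denote Lebesgue measure if $\mathbb G=\mathbb R$, and $N^{-1/2}$ times counting measure on the range of $s$ if $\mathbb G=\mathbb Z$. Define, in the $L^2$ sense,
$$F_t=\int\frac{\Phi_s}{1+\mathrm is}\,e^{-\mathrm its}\,ds.$$
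Each $F_t$ is symmetric. The seminorm $[\delta]_F$ is the Hilbert norm of a bounded linear image of $F$. Plancherel's theorem therefore gives
$$\int_T\|F_t\|^2dt\le C,\qquad\int_T[\delta_j]_{F_t}^2\,dt=2\pi\int\frac{[\delta_j]^2_{\Phi_s}}{1+s^2}\,ds\le C\,\mathbb E_Q\langle g,\delta_j\rangle^2.\tag{10}$$
The last step uses (7), and the fact that under $Q$ the variable $s$ has density at least $c/(1+s^2)$ with respect to $ds$.

Under $D$, the conditional law of $s$ given the features has Fourier transform $f_t^{\otimes N}$. Multiplying this law by $1+\mathrm is$ changes the transform to $(1+\partial_t)f_t^{\otimes N}$. This is the sum of the constant and linear coefficients of the polynomial $\epsilon\mapsto f_{t,\epsilon}^{\otimes N}$. By Cauchy's estimate and (8), its norm is at most $Cb_t^3\rho_t^N$, which is square integrable by (9). So Plancherel's theorem applies again, and
$$\mathbb E_D\Phi-\mathbb E_{D'}\Phi=\frac1{2\pi}\int_T\mathbb E\Big[F_t\,(1+\partial_t)\big(f_t^{\otimes N}-f_t'^{\otimes N}\big)\Big]dt.\tag{11}$$

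*Step 3: reduction to moments.* By Cauchy's estimate, Lemma 5 and (8), the integrand in (11) has modulus at most
$$Cb_t^4\rho_t^{N-2}\max_{|\epsilon|=b_t^{-3}}\Big(N|\mathbb E\delta|\,\|F_t\|+\sqrt N[\delta]_{F_t}\Big),\qquad\delta=f_{t,\epsilon}-f'_{t,\epsilon}.\tag{12}$$
Expand $e^{\mathrm itz/\sqrt N}$ and its $t$-derivative through order $J$ in $z$, and then expand the powers of $z=y-a$. The terms that do not involve $y$ cancel between $D$ and $D'$. This leaves
$$\delta=\sum_{j=1}^Jc_jN^{-j/2}\delta_j+R,\qquad|c_j|\le Cb_t^J,\qquad\|R\|\le Cb_t^{J+1}N^{-(J+1)/2},$$
where the $c_j$ do not depend on $x$. The bound on $R$ uses the moment of order $2J+2$. Since $[R]_{F_t}\le\|F_t\|\|R\|$, expression (12) is at most
$$Cw(t)\Big(\sum_{j=1}^JN^{-(j-1)/2}\big(\sqrt N|\mathbb E\delta_j|\,\|F_t\|+[\delta_j]_{F_t}\big)+N^{-(J-1)/2}\|F_t\|\Big).$$
Integrate over $t$, and apply Cauchy–Schwarz with (9) and (10). ∎

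### B.3 Proof of (i): From Moment Queries to Macro Queries

Let $\eta=c_0\tau$. The query $(1,1)$ returns $a$ with $|a-\mathbb Ey|\le\eta/\sqrt N$. This fixes $Q$.

We replace $Q$ by a short list of tests. Reweight $Q$ in proportion to $\|g\|^2+4$, whose mean is at most $9$ by (7), and put $e=g/\sqrt{\|g\|^2+4}$. Then $\|e\|\le1$, $\|e\|_*\le1$, and
$$\mathbb E_Q\langle g,\delta\rangle^2\le9\,\mathbb E\langle e,\delta\rangle^2.$$
For $m=\lceil\eta^{-4}\rceil$ independent copies of $e$, the average of $e_k\otimes e_k$ has mean squared Hilbert–Schmidt distance at most $1/m$ from $\mathbb E[e\otimes e]$. So there is a list $e_1,\dots,e_m$ such that, for all real $\delta$,
$$\mathbb E_Q\langle g,\delta\rangle^2\le9\max_k\langle e_k,\delta\rangle^2+9\eta^2\|\delta\|^2.\tag{13}$$

Query $(g,j)$ for all $g\in\{1,e_1,\dots,e_m\}$ and all $j\le J$. Choose any law $D'$ with feature distribution $\mu$ that satisfies Assumption 1 and is consistent with every answer, including the first. Such a law exists, since $D$ is one. Return $\mathbb E_{D'}\Phi$.

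By (1), both $\sqrt N|\mathbb E\delta_j|$ and $|\langle e_k,\delta_j\rangle|$ are at most $2\eta N^{(j-1)/2}$. Also $\|\delta_j\|\le C$. Proposition 6 and (13) bound the error by $C(\eta+N^{-(J-1)/2})$. This is at most $\tau$ when $c_0$ is small and $C_0$ is large. ∎

### B.4 Proof of (ii): From Macro Queries to Moment Queries

Again let $\eta=c_0\tau$.

**Locating the mean.** Bisect $[-B,B]$, querying $\mathbb P(\bar y\le Na)$ at each midpoint $a$. By Chebyshev's inequality, an answer at least $1/2$ implies $\mathbb Ey\le a+C/\sqrt N$, and any other answer implies $\mathbb Ey\ge a-C/\sqrt N$. After $O(\log N)$ queries we have $a$ with $|a-\mathbb Ey|\le C/\sqrt N$. Put $z=y-a$.

**Taking an $N$-th root.** Normalize $\|g\|_*=1$ and write $g=\mathbb Eg+g_0$. Then
$$\|g\|_\infty\le\sqrt N,\qquad\|g_0\|\le1,\qquad\|g_0\|_\infty\le2\sqrt N.\tag{14}$$
For a small constant $\kappa\le1/2$, put $\theta=\arcsin(\kappa g_0/\sqrt N)$. For $r\in\{-1,0,1\}$ and $|t|\le\kappa$, define
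$$\chi_r(t)=\mathbb E\,e^{\mathrm ir\theta(x)+\mathrm itz/\sqrt N}.$$
By independence,
$$\chi_r(t)^N=\mathbb E\exp\Big(\mathrm ir\sum_i\theta(x_i)+\mathrm it(\bar y-Na)/\sqrt N\Big),$$
which two macro queries estimate within $2\eta$.

Since $\mathbb E\sin\theta=0$ and $1-\cos\theta\le\sin^2\theta$, we have $|\mathbb Ee^{\mathrm ir\theta}-1|\le\kappa^2/N$ and $\|e^{\mathrm ir\theta}-1\|^2\le2\kappa^2/N$. Similarly, $|\mathbb Ee^{\mathrm itz/\sqrt N}-1|\le C\kappa/N$ and $\|e^{\mathrm itz/\sqrt N}-1\|^2\le C\kappa^2/N$. Expanding the product gives $|\chi_r(t)-1|\le1/(4N)$ when $\kappa$ is small.

Thus $\chi_r(t)$ is the principal $N$-th root of $\chi_r(t)^N$. Both $\chi_r(t)^N$ and its estimate lie within $1/2$ of $1$, where this root is $(C/N)$-Lipschitz. We therefore know $\chi_r(t)$ within $C\eta/N$, and we know
$$\mathbb E[g\,e^{\mathrm itz/\sqrt N}]=\mathbb Eg\cdot\chi_0(t)+\frac{\sqrt N}{2\mathrm i\kappa}\big(\chi_1(t)-\chi_{-1}(t)\big)$$
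within $C\eta/\sqrt N$.

**Reading off the moments.** By Taylor's theorem and (14), the left side equals
$$\sum_{j=0}^J\frac{(\mathrm it)^j}{j!\,N^{j/2}}\,\mathbb E[gz^j]+O(N^{-J/2}).$$
Interpolation at $J+1$ fixed points of $[-\kappa,\kappa]$ gives each $\mathbb E[gz^j]$ within $CN^{(j-1)/2}(\eta+N^{-(J-1)/2})$. Expanding $y^j=(z+a)^j$ gives the same accuracy for $\mathbb E[gy^j]$, up to a constant. This meets (1) when $c_0$ is small and $C_0$ is large. We used $2\cdot3\cdot(J+1)$ queries. ∎

## C Proof of Theorem 2

Every $D_\pi$ satisfies Assumption 1, by convexity. Put $H=4NGB^2$, which bounds $\|gv_j\|^2$ for every candidate $g$. Take $\gamma=4\eta/H$.

**Sampling errors.** The expectations under $\mu$ in line 4 have polynomially bounded integrands. By Hoeffding's inequality, polynomially many samples compute each score within $\eta$. The oracle adds an error of at most $\eta$, because $\|g\|_*^2\le\operatorname{Var}g+4$. So each computed score is within $2\eta$ of the true score
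$$\frac{\langle g,\delta_j\rangle}{N^{(j-1)/2}\sqrt{\operatorname{Var}g+4}},$$
where $\delta_j$ compares $D$ with the current $D_\pi$.

The candidates are drawn after $\delta_j$ is fixed, and both $\langle g,\delta_j\rangle^2$ and $\operatorname{Var}g$ are $O(N)$. For polynomial $m$, Hoeffding's inequality and (7) give
$$\mathbb E_Q\langle g,\delta_j\rangle^2\le\frac1m\sum_{k=1}^m\langle g_k,\delta_j\rangle^2+\eta^2,\qquad\frac1m\sum_{k=1}^m(\operatorname{Var}g_k+4)\le10.\tag{15}$$
Choose the sample sizes so that, with probability $1-\beta/2$, all these estimates hold during the first $\lceil H/(8\eta^2)\rceil+1$ iterations. We work on this event.

**Termination.** At an update, the true score has the same sign as $S$ and modulus at least $2\eta$. Hence
$$\operatorname{sign}(S)\,\mathbb E_\mu\big[g\,v_j\cdot(\pi^*-\pi)\big]=|\langle g,\delta_j\rangle|\ge4\eta.$$
Projection is nonexpansive, so $\|\pi-\pi^*\|^2$ decreases by at least $8\gamma\eta-\gamma^2H=16\eta^2/H$. Its initial value is at most $2$. There are therefore at most $H/(8\eta^2)$ updates. Evaluating $\pi$ at a point means replaying these updates, which takes polynomial time.

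**Accuracy.** At termination every true score has modulus at most $6\eta$. The constant candidate gives $\sqrt N|\mathbb E\delta_j|\le12\eta N^{(j-1)/2}$. In particular, both label means are within $13\eta/\sqrt N\le1/\sqrt N$ of $a$. By (15), $\mathbb E_Q\langle g,\delta_j\rangle^2\le361\eta^2N^{j-1}$. Proposition 6 gives $|\mathbb E_D\Phi-\mathbb E_{D_\pi}\Phi|\le\tau/2$ for suitable $c_0,C_0$. Finally, sampling from $D_\pi$ estimates $\mathbb E_{D_\pi}\Phi$ within $\tau/2$ with probability $1-\beta/2$. ∎

For Example 1 with $|h^*|\le1$, round $h^*$ to a grid of spacing $\Delta$. This changes the macro law by at most $\sqrt N\Delta/\sigma$ in total variation, and it changes $\mathbb E[gy^j]$ by at most $C\sqrt N\Delta\|g\|_*$. With $\Delta=c\eta/\sqrt N$, both changes are absorbed in the tolerances, and $G=O(\sqrt N/\tau)$.

## D Proofs of the Corollaries

### D.1 Proof of Corollary 3

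**From loss values to macro queries.** Take $J=2$ unless the labels are binary. By Theorem 1(i), it suffices to simulate $\mathrm{MOM}(\eta)$, where $\eta=c_0\tau$, using $\mathrm{LOSS}(\eta')$ with $\eta'$ a small constant multiple of $\eta$.

We first locate the mean, starting from the constant model $a=0$. Suppose that its reported loss $\ell$ exceeds a large constant. By (3), $\sqrt{\ell/N}$ is within ten percent of $|a-\mathbb Ey|$. Of the two constants $a\pm\sqrt{\ell/N}$, the one with the smaller reported loss then has at most half the loss of $a$. After $O(\log N)$ steps we have $\mathcal L(a)\le C$, and so $|a-\mathbb Ey|\le C/\sqrt N$.

Decompose $g$ as in (14). Then
$$\mathcal L(a-g_0)-\mathcal L(a+g_0)=4\,\mathbb E[g_0y],$$
$$\mathcal L(a-N^{-1/2})-\mathcal L(a+N^{-1/2})=4\sqrt N(\mathbb Ey-a).$$
All four losses are $O(1)$. We obtain $\mathbb E[g_0y]$ within $C\eta'$ and $\mathbb Ey$ within $C\eta'/\sqrt N$. This answers $(g,1)$. For binary labels it answers every $(g,j)$, because $y^j=y$.

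Otherwise, $\mathcal L(a)$ and (3) now give $\mathbb Ey^2$ within $C\eta'$. Answer $(g,2)$ by $\mathbb Eg$ times this estimate. The error is at most
$$C\eta'\sqrt N+|\mathbb E[g_0y^2]|\le C\eta'\sqrt N+B\le\eta\sqrt N,$$
where the last step uses $\tau\ge C/\sqrt N$.

**From macro queries to loss values.** By Theorem 1(ii), we may use $\mathrm{MOM}(\eta)$ with $\eta$ a small constant multiple of $\tau$. The queries $(h-\mathbb Eh,1)$, $(1,1)$ and $(1,2)$ determine (3) within
$$C\eta\big(1+\sqrt{\operatorname{Var}h}+\sqrt N|\mathbb E[h-y]|\big)\le C\eta\big(1+\sqrt{\mathcal L(h)}\big).$$
Letting $\omega\to0$ in Assumption 1(ii) gives $\mathcal L(h)\ge\mathbb E\operatorname{Var}(y\mid x)\ge\sigma^2$. So the relative error is $O(\eta)$. ∎

### D.2 Proof of Corollary 4

**The hard family.** We recall the construction of [14]. In polar coordinates on $\mathbb R^2$, let
$$F(r,\alpha)\ \propto\ r\sum_{l=1}^{2k}(-1)^l\max\{0,\cos(\alpha-\pi l/k)\}.$$
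Its angular frequencies are odd multiples of $k$. Frequency $k$ is present, because $\max\{0,\cos\alpha\}$ has a nonzero Fourier coefficient at every even frequency. So $F$ is nonzero and is orthogonal, under the Gaussian measure, to all polynomials of degree below $k$. Normalize $\|F\|=1$.

For a $d\times2$ matrix $U$ with orthonormal columns, put $f_U(x)=F(U^\top x)$. The Hermite expansion gives $|\langle f_U,f_V\rangle|\le\|U^\top V\|_{\rm op}^k$. For independent uniform $U,V$, each entry of $U^\top V$ exceeds $d^{-1/4}/2$ in modulus with probability at most $2e^{-\sqrt d/8}$. A union bound yields $n=\lfloor e^{\sqrt d/20}\rfloor$ networks whose pairwise correlations are at most $\varrho=d^{-k/4}$ in modulus. Their labels have mean $0$ and variance $2$. They satisfy Assumption 1 with $J=2$, $\sigma=1$ and $B$ depending only on $k$.

**The lower bound.** By Corollary 3, a learner with $q$ macro queries becomes one with $q'=O_k(q\tau^{-4})$ queries to $\mathrm{LOSS}(\eta)$, where $\eta=c\tau$. The mean is known, so no preliminary calls are needed. For small $c_k$ we have $\eta^2\ge32\varrho$.

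Let the oracle answer $\mathcal L_0(h)=\operatorname{Var}h+2+N(\mathbb Eh)^2$ whenever this is allowed. This is the loss when $y$ keeps its marginal law but is independent of $x$. For the target $f_U$,
$$\mathcal L(h)=\mathcal L_0(h)-2\langle h,f_U\rangle,\qquad\mathcal L(h)\ge1+\big(\sqrt{\operatorname{Var}h}-1\big)^2\ge\tfrac12\sqrt{\operatorname{Var}h}.$$
So the answer is allowed unless $|\langle h,f_U\rangle|>\frac\eta4\sqrt{\operatorname{Var}h}$.

We count these exceptions as in [16]. If $p$ targets violate the bound with the same sign, summing them and applying Cauchy–Schwarz gives $p\eta/4\le\sqrt{p+p^2\varrho}$. Hence $p\le32/\eta^2\le1/\varrho$.

Fix the learner's random seed. All but $2q'/\varrho$ targets produce the transcript of $\mathcal L_0$. The resulting output is within $1/2$ of at most one target, since distinct targets are more than $1$ apart. For a uniformly random target, the success probability is therefore at most $(2q'/\varrho+1)/n$. Since $\tau^{-4}\le d^{k/2}$, success probability $2/3$ forces $q\ge e^{\sqrt d/30}$ for large $d$. ∎

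**The two comparisons in Section 4.2.** Homogeneity of $F$ gives $\mathbb E[F^2r^2]=\mathbb Er^4/\mathbb Er^2=4$. Also, $F^2$ is invariant under rotation by $\pi/k$. Together these give $\mathbb E[y^2(xx^\top-I)]=UU^\top$.

On a macro sample, the statistic $\bar y\sum_if_V(x_i)/N$ has mean $\langle f_V,f_U\rangle$ and variance $O_k(1)$. Median-of-means estimates and a union bound over $V$ therefore identify the target from $O_k(\log n)=O_k(\sqrt d)$ macro samples.
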